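\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{citedthm}{Theorem}
\renewcommand{\thecitedthm}{\Alph{citedthm}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Critical Sampling Rate of STFT Phase Retrieval\\ with super-exponential and slower decaying window functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

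\begin{document}
\maketitle

\begin{abstract}
We study discrete sets that give STFT phase retrieval in $L^2(\R)$ for a whole class of windows, defined only by the decay of the Fourier transform. For the decay $e^{-a|\xi|^m}$ with $m>1$, one sample at each time $\tau n^{(m-1)/m}$ determines the spectrogram when $\tau$ is below an explicit constant. Above that constant, no discrete set of samples at these times gives phase retrieval for the class. For $m=1$ the times become $\tau\log n$, and the exact condition is $\tau\le a/\pi^2$. For a general decay $e^{-w(|\xi|)}$, a discrete sampling set exists if and only if $\int_1^\infty w(\xi)\xi^{-2}\,d\xi=\infty$. These results correct, sharpen and extend a theorem of Guan and Okoudjou.
\end{abstract}

\section{Introduction}

In diffraction imaging, crystallography and audio processing, an instrument often records the modulus of a transformed signal and loses its argument. Phase retrieval asks whether the signal can be reconstructed nonetheless; see \cite{GKR} for a survey.

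The transform considered here is the short-time Fourier transform (STFT) of a signal $f\in L^2(\R)$ with a window $g\in L^2(\R)$,
\begin{equation}\label{stft}
V_gf(x,\omega)=\int_\R f(t)\overline{g(t-x)}e^{-2\pi i\omega t}\,dt
=\int_\R \hat f(\xi+\omega)\overline{\hat g(\xi)}e^{2\pi i x\xi}\,d\xi ,
\end{equation}
where $\hat f(\xi)=\int f(t)e^{-2\pi i t\xi}dt$. The data are the values of the spectrogram $|V_gf|$ on a set $\Lambda\subset\R^2$ that is \emph{discrete}, meaning that it has finitely many points in each disc $B_R=\{|\lambda|\le R\}$.

Both the set and the window can obstruct recovery. Lattices fail for every window \cite{GLbarrier}. For some windows, band-limited ones among them, even the full spectrogram is not enough. We call $g$ \emph{admissible} if $|V_gf|=|V_gh|$ on all of $\R^2$ implies $f=e^{i\alpha}h$. Any sampling theorem needs this condition.

The first discrete uniqueness sets were the square-root lattices of Grohs and Liehr \cite{GLsqrt}, for windows with Gaussian decay in both time and frequency. For the Gaussian window, Grohs, Liehr and Rathmair \cite{GLR} found sets of finite density, and Chen, Lu and Sun \cite{CLS} classified the power lattices that work. De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} obtained uniformly discrete sets for a polynomial times a Gaussian.

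Guan and Okoudjou \cite{GO} proposed to assume only that $|\hat g(\xi)|\le Ce^{-a|\xi|^m}$, with $m>1$ and $a>1$. Put $\rho=m/(m-1)$. Their main theorem asserts uniqueness from the points $(\pm\tau_1n^{1/\rho},\pm\tau_2k^{1/m})$ when
\begin{equation}\label{GObound}
\tau_1<\frac{(am)^{1/m}}{2\pi e^{1/\rho}},\qquad \tau_2<(ame)^{-1/m}.
\end{equation}
In their proof $n$ and $k$ vary independently, so the number of samples in $B_R$ has order $R^{\rho+m}$. That proof also uses decay of $g$ in time, which the hypothesis does not imply. In fact the assertion fails for some admissible windows (Remark~\ref{product}). We find the sampling sets that do work under the Fourier decay hypothesis alone, together with their critical spacing.

A \emph{weight} is a nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $\int_0^\infty e^{-w}<\infty$. Let $\cW_w$ be the Banach space of all $g\in L^2(\R)$ with
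\[
\|g\|_w=\operatorname*{ess\,sup}_{\xi\in\R}|\hat g(\xi)|e^{w(|\xi|)}<\infty ,
\]
and write $\cW_{a,m}$ when $w(\xi)=a\xi^m$. We call $\Lambda$ a \emph{phase retrieval set} for $\cW_w$ if, for every admissible $g\in\cW_w$ and all $f,h\in L^2(\R)$, the following are equivalent:
\begin{enumerate}
\item $|V_gf|$ and $|V_gh|$ agree on $\Lambda$;
\item $f=e^{i\alpha}h$ for a real constant $\alpha$.
\end{enumerate}
Throughout, $(\omega_k)_{k\ge1}$ is an arbitrary dense sequence in $\R$.

\begin{theorem}\label{main}
Let $m>1$, $a>0$, $\rho=m/(m-1)$, and
\[
\tau_*=\Big(\frac{\pi\rho}{2}\Big)^{1/\rho}\,\frac{(am)^{1/m}}{2\pi\sin\frac{\pi}{2\rho}} .
\]
\begin{enumerate}
\item[(i)] If $0<\tau<\tau_*$, then
\[
\Lambda=\big\{(\tau n^{1/\rho},\omega_k):\ k\ge1,\ k!\le n<(k+1)!\big\}
\]
is a phase retrieval set for $\cW_{a,m}$.
\item[(ii)] If $\tau>\tau_*$, then no discrete subset of $\{\tau n^{1/\rho}:n\ge1\}\times\R$ is a phase retrieval set for $\cW_{a,m}$.
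\item[(iii)] Let $0\le\Delta<\infty$. The half-plane $[0,\infty)\times\R$ contains a phase retrieval set for $\cW_{a,m}$ with $\#(\Lambda\cap B_R)/R^\rho\to\Delta$ if and only if $\Delta\ge\tau_*^{-\rho}$.
\item[(iv)] If $m\ge2$, then no set $\Lambda\subset\R^2$ with $\#(\Lambda\cap B_R)=o(R^\rho)$ is a phase retrieval set for $\cW_{a,m}$.
\end{enumerate}
\end{theorem}

The set in (i) has a single sample at each of its times, all of which are positive. The count thus drops from order $R^{\rho+m}$ to order $R^\rho$. The constant $\tau_*$ exceeds the bound for $\tau_1$ in \eqref{GObound} by the factor $(\pi e\rho/2)^{1/\rho}/\sin\frac{\pi}{2\rho}$, which is $\sqrt{2\pi e}\approx4.13$ when $m=2$.

Super-exponential decay is not needed. The next two theorems treat the endpoint $m=1$ and identify the weakest decay that allows discrete sampling.

\begin{theorem}\label{expo}
Let $a,\tau>0$. If $\tau\le a/\pi^2$, then $\{(\tau\log n,\omega_k):k\ge1,\ k!\le n<(k+1)!\}$ is a phase retrieval set for $\cW_{a,1}$. If $\tau>a/\pi^2$, then no discrete subset of $\{\tau\log n:n\ge1\}\times\R$ is one.
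\end{theorem}

\begin{theorem}\label{quasi}
Let $w$ be a weight. A discrete phase retrieval set $\Lambda\subset\R^2$ for $\cW_w$ exists if and only if
\begin{equation}\label{logint}
\int_1^\infty\frac{w(\xi)}{\xi^2}\,d\xi=\infty .
\end{equation}
\end{theorem}

\begin{remark}
In the positive statements, the samples determine the whole spectrogram for every window in the class, admissible or not. In the negative statements, we construct an admissible window, depending on $\Lambda$, and two signals in $L^2(\R)$ whose spectrograms differ but agree on $\Lambda$. Since $|V_gf(x,\omega)|=|V_{\hat g}\hat f(\omega,-x)|$, all three theorems also hold for windows that decay in time, after a quarter turn of the plane.
\end{remark}

Several ingredients have precedents. Continuing the spectrogram analytically along lines is the method of \cite{GLsqrt,GO}. For the Gaussian, where $\tau_*=1$, a Carlson-type theorem in a sector gives the same constant in \cite{CLS}. Propagation of smallness from finite sets in growing annuli is used in \cite{DGLT}. Attaching long blocks of a sequence to a dense set of parameters follows Olevskii and Ulanovskii \cite{OU}. Counterexamples of the form $u\pm iv$ are standard; see \cite[Lemma 3.9]{CLS}. Sparse sums of translates, and perturbations that make $V_gg$ nonzero on a dense set, appear for a different problem in \cite{DJLT}. The main new step here is the joint construction of window and signals in Propositions~\ref{scheme} and~\ref{halfplane}.

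Section 2 collects the tools. Section 3 begins with a uniqueness estimate for entire functions (Proposition~\ref{carlson}) and a matching existence result (Proposition~\ref{step}). It then converts such entire functions into windows and signals, and ends with the proofs of the theorems.

\section{Preliminary}

We write $z=x+iy$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Paley-Wiener Type Estimates}

For $m>1$ put $b(a)=(2\pi)^\rho\rho^{-1}(am)^{1-\rho}$. This is a decreasing bijection of $(0,\infty)$, and for $y,\xi\ge0$
\begin{equation}\label{legendre}
\sup_{\xi\ge0}\,(2\pi y\xi-a\xi^m)=b(a)y^\rho,\qquad \sup_{y\ge0}\,(2\pi y\xi-b(a)y^\rho)=a\xi^m .
\end{equation}
We abbreviate
\[
b=b(a),\qquad \theta_0=\frac{\pi}{2\rho},\qquad \Delta_*=\tau_*^{-\rho}=\frac{2b}{\pi}\sin^\rho\theta_0 .
\]

\begin{lemma}\label{PW}
Let $m>1$.
\begin{enumerate}
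\item[(a)] Let $g\in\cW_{a,m}$, $f,h\in L^2(\R)$ and $D=|V_gf|^2-|V_gh|^2$. Then $D(\cdot,\omega)$ extends to an entire function, and $|D(z,\omega)|\le C(1+|z|^\rho)e^{2b|y|^\rho}$ with $C$ independent of $\omega$.
\item[(b)] If $\Phi$ is entire and $|\Phi(z)|\le(1+|x|)^{-2}e^{b(a')|y|^\rho}$, then $|\hat\Phi(\xi)|\le2e^{-a'|\xi|^m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second integral in \eqref{stft} is entire in the time variable, and
\[
|V_gf(z,\omega)|^2\le\|f\|_2^2\,\|g\|_w^2\int_\R e^{4\pi|y\xi|-2a|\xi|^m}\,d\xi .
\]
The integrand is at most $e^{2b|y|^\rho}$ everywhere, and at most $e^{-a|\xi|^m}$ for $|\xi|\ge(4\pi|y|/a)^{\rho-1}$. Hence the integral is at most $C(1+|y|)^{\rho-1}e^{2b|y|^\rho}$. The entire extension of $|V_gf(\cdot,\omega)|^2$ is $V_gf(z,\omega)\overline{V_gf(\bar z,\omega)}$, and likewise for $h$.

(b) Move the line of integration to $y=-t\operatorname{sgn}\xi$ and optimize over $t\ge0$ using \eqref{legendre}.
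\end{proof}

We use three classical results.

\begin{citedthm}[{\cite[Chapter 8]{Boas}}]\label{canon}
Let $0<t_1\le t_2\le\cdots$ satisfy $n/t_n\to\delta\in(0,\infty)$, and let $\Pi(\zeta)=\prod_n(1-\zeta^2/t_n^2)$. Then $\log|\Pi(\zeta)|\le\pi\delta|\im\zeta|+o(|\zeta|)$ as $|\zeta|\to\infty$. Equality holds along each non-real ray from the origin.
\end{citedthm}

\begin{citedthm}[{\cite[Theorem 4.4.2]{Hor}}]\label{hormander}
Let $U$ be subharmonic on $\C$, and suppose that $\int_\C|\alpha|^2e^{-2U}<\infty$. Then $\bar\partial v=\alpha$ has a solution with $\int_\C|v|^2e^{-2U}(1+|z|^2)^{-2}<\infty$.
\end{citedthm}

\begin{citedthm}[{Levinson; Paley--Wiener and Ingham; see \cite[VII.A and IV.D]{Koo}}]\label{levinson}
Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing.
\begin{enumerate}
\item[(a)] Suppose that $\int_1^\infty W(r)r^{-2}dr=\infty$. If $\phi\in L^1(\R)$ satisfies $\int_{|\xi|>r}|\phi|=O(e^{-W(r)})$ and $\hat\phi$ vanishes on an interval, then $\phi=0$.
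\item[(b)] Suppose that $\int_1^\infty W(r)r^{-2}dr<\infty$. Then every nondegenerate interval supports a nonzero $\phi\in L^2(\R)$ with $\hat\phi(\xi)=O(e^{-W(|\xi|)})$.
\end{enumerate}
\end{citedthm}

\subsection{Uniqueness and Expansions for the Short-time Fourier Transform}

\begin{lemma}\label{adm}
If $V_gg\ne0$ on a dense subset of $\R^2$, then $g$ is admissible. This applies when $g\in\cW_{a,m}$, $m\ge1$, and $\hat g\neq0$ almost everywhere on a dense open set $G\subset\R$.
\end{lemma}

\begin{proof}
The first assertion is standard \cite{GKR}. The Fourier transform of $|V_gf|^2$ is a rotation of $V_ff\,\overline{V_gg}$, and the continuous function $V_ff$ determines $f$ up to a phase. For the second assertion, $G\cap(G-\omega)$ is open and nonempty for every $\omega$. By \eqref{stft}, the function $V_gg(\cdot,\omega)$ is then real analytic and not identically zero.
\end{proof}

Let $T_sf=f(\cdot-s)$; on functions of $(x,\omega)$, the shift $T_s$ acts in $x$. Put $e_s(\omega)=e^{-2\pi is\omega}$. Then
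\begin{equation}\label{cov}
V_{T_s\gamma}\psi=T_{-s}V_\gamma\psi,\qquad V_\gamma(T_s\psi)=e_sT_sV_\gamma\psi,\qquad V_{T_s\gamma}(T_s\psi)=e_sV_\gamma\psi .
\end{equation}
The \emph{kernel} of a function $\Phi(x,\omega)$ is its Fourier transform $K(\xi,\omega)$ in $x$. Thus $V_\gamma\psi$ has kernel $\hat\psi(\xi+\omega)\overline{\hat\gamma(\xi)}$.

Fix a weight $w$. Our counterexamples are assembled from a set $\Gamma$ of window pieces and a vector space $\Psi$ of signal pieces. We use two settings, each with a vector space $\cM$ that contains $V_\gamma\psi$ for all $\gamma\in\Gamma$ and $\psi\in\Psi$.

\medskip\noindent\emph{Setting (F).} Here $\Gamma=\Psi=\{\phi:\hat\phi\in C_c^\infty(\R)\}$, and $\cM$ consists of the functions with kernel in $C_c^\infty(\R^2)$. This is an algebra. It is closed under conjugation, under $T_s$, and under multiplication by polynomials in $x$ and by smooth functions of $\omega$.

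\medskip\noindent\emph{Setting (T).} This is used only when \eqref{logint} fails. Put $w_N(\xi)=w(N\xi)+N\log(1+\xi)$. Let $\Psi=C_c^\infty(\R)$. Let $\Gamma$ consist of the $\gamma$ that are supported in some interval of length $2$ and satisfy $\hat\gamma=O(e^{-w_N(|\xi|)})$ for all $N$. Let $\cM$ consist of the functions that vanish for large $|x|$ and whose kernels satisfy $\partial_\omega^kK=O((1+|\omega|)^{-N}e^{-w_N(|\xi|)})$ for all $k$ and $N$.

\medskip
For every weight $W$,
\begin{equation}\label{prod}
|\hat\phi_1|,|\hat\phi_2|\le e^{-W(2|\xi|)}\quad\Longrightarrow\quad|\widehat{\phi_1\phi_2}|\le C_We^{-W(|\xi|)},
\end{equation}
because one of the two arguments in the convolution has modulus at least $|\xi|/2$. In setting (T), apply Theorem~\ref{levinson}(b) to $\sum_Nw_N1_{[R_N,\infty)}$, with $R_N$ increasing fast enough, and pass from $\phi$ to $|\phi|^2$. By \eqref{prod}, $\Gamma$ contains nonnegative functions of integral one with arbitrarily small support. Convolving one of them with $1_{[0,1]}$ gives $\vartheta\in\Gamma$ with $\sum_{n\in\mathbb Z}T_n\vartheta=1$.

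In either setting, define the \emph{cost} of a function $\Phi$ on $\R^2$ by
\[
[\Phi]=\inf\Big\{\sum_j(\|\gamma_j\|_w+\|\psi_j\|_2):\ \Phi=\sum_jV_{\gamma_j}\psi_j,\ \gamma_j\in\Gamma,\ \psi_j\in\Psi\Big\},
\]
where the sums are countable. The cost is subadditive. By \eqref{cov} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cost}
[T_s\Phi]=[e_s\Phi]=[\Phi],\qquad[\alpha\Phi]=|\alpha|^{1/2}[\Phi]\quad(\alpha\ne0),\qquad\sup|\Phi|\le C[\Phi]^2 .
\end{equation}
Rescaling $\gamma$ against $\psi$ gives $[V_\gamma\psi]\le2(\|\gamma\|_w\|\psi\|_2)^{1/2}$. For pairs we put $[(p,q)]=[p]+[q]$, and $\dist$ refers to this cost.

\begin{lemma}\label{expand}
In setting (F), let $\Phi$ have a smooth kernel $K$, and put $W=w$. In setting (T), let $\Phi\in\cM$ vanish for $|x|>L$, and put $W(\xi)=w(2\xi)$. If
\[
|\partial_\omega^kK(\xi,\omega)|\le A(1+|\xi|+|\omega|)^{-8}e^{-W(|\xi|)}\qquad(0\le k\le4),
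\]
then $[\Phi]\le C\sqrt A$. The constant depends only on $w$ and, in setting (T), on $L$.
\end{lemma}

\begin{proof}
Choose $\psi\in\Psi$ such that $\psi_{kl}(t)=e^{\pi ilt}\psi(t-k)$, $k,l\in\mathbb Z$, is a Parseval frame. Such a $\psi$ exists with either $\psi$ or $\hat\psi$ in $C_c^\infty$ \cite[Section 6.4]{Gro}. Define $\gamma_{kl}$ by
\[
\overline{\hat\gamma_{kl}(\xi)}=\int_\R K(\xi,\eta-\xi)\overline{\hat\psi_{kl}(\eta)}\,d\eta .
\]
Four integrations by parts give
\[
|\hat\gamma_{kl}(\xi)|\le CA\,(1+|k|)^{-4}(1+|l|)^{-4}(1+|\xi|)^{-4}e^{-W(|\xi|)} .
\]
So the frame expansion $K(\xi,\eta-\xi)=\sum\overline{\hat\gamma_{kl}(\xi)}\hat\psi_{kl}(\eta)$ converges absolutely, and $\Phi=\sum V_{\gamma_{kl}}\psi_{kl}$. It remains to cut each $\gamma_{kl}$ into elements of $\Gamma$.

In setting (F), multiply $\hat\gamma_{kl}$ by a smooth partition of unity formed by the integer translates of a bump. The $n$th piece has $\|\cdot\|_w$-norm at most $CA((1+|k|)(1+|l|)(1+|n|))^{-4}$.

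In setting (T), Fourier inversion gives
\[
\overline{\gamma_{kl}(-x)}=\iint\Phi(x+t,\omega)\overline{\psi_{kl}(t)}e^{2\pi it\omega}\,dt\,d\omega .
\]
Hence $\gamma_{kl}$ is supported in an interval of length $2L+C$, and boundedly many of the products $\gamma_{kl}T_n\vartheta$ are nonzero. By \eqref{prod} they lie in $\Gamma$ and have norm at most $CA((1+|k|)(1+|l|))^{-4}$.

In both cases the square roots of these norms sum to at most $C\sqrt A$.
\end{proof}

\section{Main Result}

The first proposition is a version of Carlson's theorem for a finite block of zeros. In the first two propositions $m>1$.

\begin{proposition}\label{carlson}
Let $\Delta_*\le\Delta\le\Delta_0$, and let $N'>N\ge\Delta_0$ be integers. Let $H$ be entire with $|H(z)|\le(1+|z|^\rho)e^{2b|y|^\rho}$, and suppose that $H((n/\Delta)^{1/\rho})=0$ for $N\le n<N'$. Then, with $r=N/\Delta$,
\[
\log|H(z)|\le r\Big(C-c\,(\Delta-\Delta_*)\log\frac{N'}N\Big)\qquad(|z|\le r^{1/\rho}),
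\]
where $C$ and $c$ depend only on $a$, $m$ and $\Delta_0$.
\end{proposition}

\begin{proof}
Put $R=N'/\Delta$ and $G(\zeta)=H(\zeta^{1/\rho})/(2+2\zeta)$ for $\re\zeta\ge0$. Since $|\arg\zeta^{1/\rho}|\le\theta_0$, we have $\log|G(\zeta)|\le\pi\Delta_*|\zeta|$.

On the half-disc $\{\re\zeta>0,\ |\zeta|<R\}$ consider the harmonic function
\[
2\Delta_*\re\big(\zeta\log(R/\zeta)+\pi\zeta\big).
\]
It equals $\pi\Delta_*|\zeta|$ on the diameter. It is at least $\pi\Delta_*R$ on the arc, because $\varphi\sin\varphi+\pi\cos\varphi\ge\pi/2$ for $|\varphi|\le\pi/2$. Thus it majorizes $\log|G|$.

At real points $0<\xi<t<R$, the Green function of the half-disc is
\[
2\operatorname{artanh}\frac\xi t-2\operatorname{artanh}\frac{t\xi}{R^2}\ \ge\ 2\xi\Big(\frac1t-\frac t{R^2}\Big).
\]
The right side decreases in $t$. Its sum over the zeros $t=n/\Delta$ is therefore at least $2\xi\Delta(\log(R/r)-\frac12)$ when $\xi<r$. Subtracting these Green functions from the majorant gives, for $r/2\le\xi<r$,
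\[
\log|G(\xi)|\le2\xi\Delta_*\Big(\log\frac{2R}r+\pi\Big)-2\xi\Delta\Big(\log\frac Rr-\frac12\Big)\le Cr-r(\Delta-\Delta_*)\log\frac{N'}N .
\]
As $r\ge1$, a bound of the same form holds for $\log|H|$ on the segment $[(r/2)^{1/\rho},r^{1/\rho}]$. Also $\log|H|\le Cr$ on the disc $|z|\le2r^{1/\rho}$. By scaling, the harmonic measure of the segment in this disc is at least some $c(\rho)>0$ on $|z|\le r^{1/\rho}$. The two-constants theorem finishes the proof.
\end{proof}

In the opposite direction, half of the critical density can be placed among the zeros of a function with the growth of a single STFT. We need this function to tend to $1$ on the left.

\begin{proposition}\label{step}
Let $(x_n)$ be a sequence in $[0,\infty)$ with $\#\{n:x_n\le R\}/R^\rho\to\delta<\Delta_*/2$. Then there are $b_0\in(0,b)$, $\epsilon>0$ and an entire function $F$, real on $\R$, such that $F(x_n)=0$ for all but finitely many $n$ and
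\begin{equation}\label{stepbound}
|F(z)-1_{\{x<0\}}|\le Ce^{b_0|y|^\rho-\epsilon|x|^\rho}.
\end{equation}
\end{proposition}

\begin{proof}
After adding points and removing finitely many, we may assume that $\delta>0$ and all $x_n>0$. Choose $b_1<b_2<b_0<b$ with $\pi\delta<b_1\sin^\rho\theta_0$. The quotient
\[
\frac{\pi\delta\sin\rho\theta-b_2\sin^\rho\theta}{\cos\rho\theta}
\]
vanishes at $0$, is positive for small $\theta>0$, and tends to $-\infty$ as $\theta\uparrow\theta_0$. So it attains a maximum $A>0$ at some $\theta_1\in(0,\theta_0)$. The function $\kappa(\theta)=\pi\delta\sin\rho\theta-A\cos\rho\theta$ then satisfies $\kappa\le b_2\sin^\rho\theta$ on $[0,\theta_0]$, with equality at $\theta_1$. Moreover $\kappa(0)<0$ and $\kappa(\theta_0)<b_1\sin^\rho\theta_0$.

Take $\Pi$ from Theorem~\ref{canon} with $t_n=x_n^\rho$, and put $U_0(z)=\log|\Pi(z^\rho)|-A\re z^\rho$ for $x>0$. For $z=re^{i\theta}$ with $|\theta|\le\theta_0$ we have $U_0\le(\kappa(|\theta|)+o(1))r^\rho$, with equality on the rays $|\theta|=\theta_1$ and $|\theta|=\theta_0$. For large $r$, then, $U_0>b_1|y|^\rho$ on the first pair of rays and $U_0<b_1|y|^\rho$ on the second. Consequently
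\[
U_1=\begin{cases}U_0,&|\theta|\le\theta_1,\\ \max(U_0,b_1|y|^\rho),&\theta_1\le|\theta|\le\theta_0,\\ b_1|y|^\rho,&\theta_0\le|\theta|\le\pi/2,\end{cases}\qquad U_1(-z)=U_1(z),
\]
is subharmonic outside a large disc.

Outside that disc, fix an annulus $1<r_1\le|z|\le r_2$ containing no $x_n$. For large $N$ there is a constant $C_1$ such that $U_1+N\log|z|$ is less than $C_1$ on the inner circle and greater than $C_1$ on the outer circle. Let $U$ equal $C_1$ for $|z|<r_1$, equal $U_1+N\log|z|$ for $|z|>r_2$, and equal the larger of the two in between. Then $U$ is subharmonic on $\C$. Since $\kappa(0)<0$ and $b_2<b_0$, there is $\epsilon>0$ with
\[
U(z)\le b_0|y|^\rho-2\epsilon|z|^\rho+C .
\]
On the strip $|x|\le1$ we have $U\ge b_1|y|^\rho-C$. Finally, $e^{-2U}$ is not integrable near any $x_n>r_2$.

Let $\chi(x)$ be smooth and real, equal to $1$ for $x\le-1$ and to $0$ for $x\ge1$. Take $v$ from Theorem~\ref{hormander} with $\alpha=\bar\partial\chi$. Then $F=\chi-v$ is entire, so $v$ is smooth. Integrability forces $v(x_n)=0$, and hence $F(x_n)=0$, for $x_n>r_2$. By the Cauchy--Pompeiu formula, $|v(z)|$ is at most a constant times $\|v\|_{L^2}+\sup|\bar\partial\chi|$, both taken over the unit disc about $z$. This gives \eqref{stepbound}. To finish, replace $F(z)$ by $\frac12(F(z)+\overline{F(\bar z)})$.
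\end{proof}

We now turn to windows and signals. Since
\begin{equation}\label{polar}
|V_g(u+iv)|^2-|V_g(u-iv)|^2=4\im\big(V_gu\,\overline{V_gv}\big),
\end{equation}
we want $V_gu\,\overline{V_gv}$ to be real on $\Lambda$ but not everywhere. We start from a pair $(p,q)$ of sums of STFTs with this property. We then realize the terms one at a time, by adding far translates to one window and to one of two signals.

A \emph{state} is a triple $\sigma=(g,u,v)$ with $g\in\operatorname{span}\Gamma$ and $u,v\in\Psi$. In setting (T) we also require that the supports of $u$ and $v$ be more than $2$ apart. Write $V\sigma=(V_gu,V_gv)$. Given $\gamma\in\Gamma$, $\psi\in\Psi$ and $\be\in\{(1,0),(0,1)\}$, a \emph{move} replaces $g$ by $g+T_s\gamma$ and $(u,v)$ by $(u,v)+(T_s\psi)\be$. The result $\sigma_s$ is a state for large $s$. For a pair $\bP$ of functions on $\R^2$, put
\begin{equation}\label{Qs}
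\bQ_s=\bP+T_{-s}(A_1,A_2)+\big((e_s-1)B+e_sT_sS\big)\be,
\end{equation}
where $A_1=V_\gamma u$, $A_2=V_\gamma v$, $B=V_\gamma\psi$ and $S=V_g\psi$ all belong to $\cM$. By \eqref{cov},
\begin{equation}\label{gain}
\bQ_s-V\sigma_s=\bP-V\sigma-(V_\gamma\psi)\be .
\end{equation}

\begin{proposition}\label{scheme}
In setting (F) or (T), let $\cI$ be a family of pairs of functions of finite cost with the following properties.
\begin{enumerate}
\item[(a)] $\im(p\bar q)=0$ on $\Lambda$ for every $(p,q)\in\cI$.
\item[(b)] $\im(p\bar q)(z_0)\ne0$ for some $(p,q)\in\cI$ and some point $z_0=(x_0,0)$.
\item[(c)] $\liminf_{s\to+\infty}\dist(\bQ_s,\cI)=0$ for every $\bP\in\cI$, every state, and all $\gamma,\psi,\be$.
\end{enumerate}
Then $\Lambda$ is not a phase retrieval set for $\cW_w$.
\end{proposition}

\begin{proof}
Let $\cZ$ be the set of limits in $\cW_w\times L^2\times L^2$ of sequences of states $\sigma_n$ with $\dist(V\sigma_n,\cI)\to0$. This set is closed. By (a) and \eqref{cost}, the function \eqref{polar} vanishes on $\Lambda$ for every element of $\cZ$.

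\emph{Step 1.} Let $\sigma=(g,u,v)$ be a state, let $\bP\in\cI$, and suppose that $[\bP-V\sigma]<\delta$. Let $\mu,\varepsilon>0$ and $\phi_1,\phi_2\in L^2$. We claim that some $\sigma'=(g',u',v')\in\cZ$ satisfies
\begin{equation}\label{claim}
\begin{gathered}
\|g'-g\|_w\le\mu\delta,\qquad\|u'-u\|_2+\|v'-v\|_2\le\delta/\mu,\\
|\langle g'-g,\phi_i\rangle|\le\varepsilon\quad(i=1,2),\qquad|V\sigma'(z_0)-\bP(z_0)|\le\varepsilon .
\end{gathered}
\end{equation}

Choose positive numbers $\delta_0,\delta_1,\dots$ with sum $\delta$ and with $\delta_0>[\bP-V\sigma]$. Write
\[
\bP-V\sigma=\sum_{j\ge1}(V_{\gamma_j}\psi_j)\be_j,\qquad\sum_j(\|\gamma_j\|_w+\|\psi_j\|_2)<\delta_0,
\]
and fix $J\ge1$ such that the terms with $j>J$ contribute less than $\delta_1/2$. Make a move with $(\mu\gamma_1,\psi_1/\mu,\be_1)$. By (c), we can take $s$ as large as we like and replace $\bP$ by an element of $\cI$ as close as we like to $\bQ_s$. By \eqref{gain}, this removes the first term of the series, at the price of an error of cost less than $\delta_1/(2J)$. After $J$ such moves, the new state and the new element of $\cI$ satisfy $[\bP-V\sigma]<\delta_1$.

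Repeat the procedure with $\delta_2,\delta_3,\dots$. The increments of the states are summable, so the states converge to some $\sigma'\in\cZ$ satisfying the first line of \eqref{claim}.

As $s\to\infty$, we have $T_s\gamma\to0$ weakly. We also have $\bQ_s(z_0)\to\bP(z_0)$, because $e_s(0)=1$ and STFTs vanish at infinity. So we can arrange that the $n$th move changes $\langle g,\phi_i\rangle$ and $\bP(z_0)$ by at most $2^{-n}\varepsilon$. This gives the second line of \eqref{claim}.

\emph{Step 2.} Let $\cZ'$ be the relatively open subset of $\cZ$ on which \eqref{polar} is nonzero at $z_0$. It is nonempty, by Step 1 applied to the state $(0,0,0)$ and the pair in (b). Fix $\lambda\in\R^2$. We show that the open condition $V_gg(\lambda)\ne0$ holds on a dense subset of $\cZ'$.

Write $V_gf(\lambda)=\langle f,\pi_\lambda g\rangle$, where $\pi_\lambda$ is unitary. Let $\sigma=(g,u,v)\in\cZ'$ have $V_gg(\lambda)=0$. Since $g\ne0$ and $\Gamma$ spans a dense subspace of $L^2$, there is $\gamma\in\Gamma$ with $\langle\gamma,\pi_\lambda g\rangle\ne0$. Replacing $\gamma$ by $i\gamma$ if necessary, we get
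\[
c_0=\langle\gamma,\pi_\lambda g\rangle+\langle g,\pi_\lambda\gamma\rangle\ne0 .
\]

For small $t>0$, choose a state $\sigma_1=(g_1,u_1,v_1)$ within $t^2$ of $\sigma$ and with $\dist(V\sigma_1,\cI)<t$. The state $\sigma_2=(g_1+t\gamma,u_1,v_1)$ has $\dist(V\sigma_2,\cI)<C\sqrt t$. Apply Step 1 to $\sigma_2$ with $\mu=t^{1/4}$, $\varepsilon=t^2$, $\phi_1=\pi_\lambda g$ and $\phi_2=\pi_\lambda^*g$. The resulting $\sigma'\in\cZ$ is within $O(t^{1/4})$ of $\sigma$, so it lies in $\cZ'$ for small $t$. Its window is $g'=g+t\gamma+r$, where $\|r\|_2=O(t^{3/4})$ and $\langle r,\phi_i\rangle=O(t^2)$. Hence $V_{g'}g'(\lambda)=c_0t+O(t^{3/2})\neq0$ for small $t$.

By Baire's theorem, some $(g,u,v)\in\cZ'$ has $V_gg\ne0$ on all of $\mathbb Q^2$. This window is admissible by Lemma~\ref{adm}. The spectrograms of $u+iv$ and $u-iv$ agree on $\Lambda$ and differ at $z_0$.
\end{proof}

In checking (c) we always take $\be=(0,1)$ and write $\bP=(p,q)$. The other case follows by exchanging the two coordinates.

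We will need corrections that vanish on a given finite set $E\subset\R^2$. Let $\nu_1,\dots,\nu_l$ be the distinct frequencies of the points of $E$. Choose $\chi_i\in C_c^\infty(\R)$ with $\chi_i(\nu_j)=\delta_{ij}$, and a real polynomial $Y(x)\not\equiv0$ that vanishes at the times of the points of $E$. For large $|t|$, put
\begin{equation}\label{devices}
\eta_s(\omega)=e_s(\omega)-1-\sum_i(e_s(\nu_i)-1)\chi_i(\omega),\qquad M^{(t)}=\frac{Y}{Y(t)}\,T_tM .
\end{equation}
Both functions vanish on $E$. By Dirichlet's theorem we can let $s\to+\infty$ along a sequence on which $e_s(\nu_i)\to1$ for all $i$, and we always do so. Then $[\eta_s\Phi-(e_s-1)\Phi]\to0$ whenever each $\chi_i\Phi$ has finite cost.

\begin{proposition}\label{halfplane}
Let $m>1$, and let $(x_n)$ be a sequence in $[0,\infty)$ with $\#\{n:x_n\le R\}/R^\rho\to\Delta<\Delta_*$. Let $\Lambda$ be discrete. Suppose that for each bounded interval $J$, all but finitely many points of $\Lambda\cap(\R\times J)$ have their time coordinate among the $x_n$. Then $\Lambda$ is not a phase retrieval set for $\cW_{a,m}$.
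\end{proposition}

\begin{proof}
We use setting (F). Order the $x_n$ increasingly, and apply Proposition~\ref{step} to the odd and to the even terms. This gives functions $F_1$ and $F_2$, with a common $b_0<b$. Let $\Lambda_1$ consist of the points of $\Lambda$ whose time is an odd term, and let $\Lambda_2=\Lambda\setminus\Lambda_1$.

\emph{Step 1: the spaces.} Let $\cE$ be the Fr\'echet space of smooth functions $\Phi(z,\omega)$ on $\C\times\R$, entire in $z$, for which the seminorms
\[
\sup\,(1+|z|+|\omega|)^Ne^{-b'|y|^\rho}|\partial_\omega^k\Phi(z,\omega)|\qquad(N,k\ge0,\ b'>b_0)
\]
are finite. It contains $\cM$. Translations in $z$, the derivative $\partial_z$, and multiplication by an element of $\cM$ are continuous on $\cE$. A number $b'\in(b_0,b)$ equals $b(a')$ for some $a'>a$. By Lemmas~\ref{PW}(b) and~\ref{expand}, the cost is therefore finite on $\cE$, and convergence in $\cE$ implies convergence in cost.

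Elements of $\cM$ have compact support in $\omega$ and exponential type in $z$, and they decay rapidly in $x$. This gives the following test.
\begin{quote}
$(*)$ Let $G_n(z,\omega)$ be smooth and entire in $z$. Suppose that, for each $k$ and each $b'>b_0$, the functions $\partial_\omega^kG_n$ are bounded by $C(1+|z|)^Ce^{b'|y|^\rho}$ uniformly in $n$, and converge locally uniformly to $\partial_\omega^kG$. Then $G_nM\to GM$ in $\cE$ for every $M\in\cM$.
\end{quote}

Let $\cL_j\subset\cE$ consist of the functions $(F_j/Z)M$, where $M\in\cM$ and $Z$ is a real polynomial such that $F_j/Z$ is entire. Taking common denominators shows that $\cL_j$ is a vector space. It is closed under conjugation on $\R^2$, and under multiplication by $\cM$ and by smooth functions of $\omega$. For bounded $J$, the function $F_j/Z$ is nonzero at only finitely many points of $\Lambda_j\cap(\R\times J)$. Hence each element of $\cL_j$ is nonzero at only finitely many points of $\Lambda_j$.

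\emph{Step 2: the closure of $\cL_j$ in $\cE$ contains $\cM$.} The function $G=F_j/Z$ has order at most $\rho$. Let $z_\nu$ be its nonzero zeros, counted with multiplicity, and fix an integer $l>\rho$. By Hadamard's theorem, $\sum|z_\nu|^{-l}<\infty$ and
\[
G'(z)=G(z)\Big(Q(z)+\frac kz+\sum_\nu\frac{(z/z_\nu)^l}{z-z_\nu}\Big),
\]
where $Q$ is a polynomial and $k$ is the order of vanishing at $0$. The maximum principle gives $|G(z)/(z-z_\nu)|\le\sup_{|\zeta-z|\le2}|G(\zeta)|$, so $(*)$ applies to the partial sums. Each partial sum times $M\in\cM$ lies in $\cL_j$, since the non-real zeros come in conjugate pairs.

Thus $\partial_z(GM)\in\overline{\cL_j}$, and so $\overline{\cL_j}$ is invariant under $\partial_z$. By Cauchy's estimates, the series $T_s\Phi=\sum_n(-s)^n\partial_z^n\Phi/n!$ converges in $\cE$. Hence $\overline{\cL_j}$ is translation invariant. It therefore contains $T_s(F_jT_{-s}M)=F_j(\cdot-s)M$, which tends to $M$ as $s\to+\infty$ by \eqref{stepbound} and $(*)$. If $M$ is real on $\R^2$, taking real parts gives real approximants.

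\emph{Step 3: the family.} Let
\[
\cI=\{(p,q)\in\cL_1\times\cL_2:\ \im(p\bar q)=0\text{ on }\Lambda\}.
\]
Condition (a) holds by definition. For (b), choose $z_0=(x_0,0)\notin\Lambda$ with $F_1(x_0)F_2(x_0)\ne0$, and a real $M\in\cM$ with $M(z_0)\ne0$. The product $F_1F_2M$ is nonzero at only finitely many points of $\Lambda$. Multiply $M$ by a real polynomial in $(x,\omega)$ that vanishes at these points but not at $z_0$. Then $(F_1M,iF_2M)$ satisfies (b).

\emph{Step 4: condition (c).} Write $p=(F_1/Z)P$ with $P\in\cM$, and fix $\varepsilon>0$. By Step 2 there is $B'\in\cL_2$ with $[B-B']<\varepsilon$. By $(*)$ there is a real $\Theta\in\cM$ with $[\Theta S-S]<\varepsilon$. Indeed, take $\Theta=\phi(x/L)\chi(\omega)$ with $L$ large, where $\phi\in\Psi$ and $\chi\in C_c^\infty$ are real, $\phi(0)=1$ and $\chi S=S$.

Let $J$ be a bounded interval containing the frequency supports of $A_1$, $A_2$ and $S$. Let $E$ be the finite set consisting of
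\begin{itemize}
\item the points of $\Lambda_1$ where $p\ne0$;
\item the points of $\Lambda_2$ where $q\ne0$ or $B'\ne0$;
\item for $j=1,2$, the points of $\Lambda_j\cap(\R\times J)$ where $F_j\ne0$.
\end{itemize}
With the notation \eqref{devices}, put
\[
P_s=P+Z\big(A_1^{(-s)}+e_sS^{(s)}\big),\qquad p_s=\frac{F_1}{Z}P_s,\qquad q_s=q+F_2A_2^{(-s)}+\eta_sB' .
\]
We have $(p_s,q_s)=(p,q)$ on $E$, while $p_s=0$ on $\Lambda_1\setminus E$ and $q_s=0$ on $\Lambda_2\setminus E$. So $(p_s,q_s)\in\cI$.

The term $e_sT_sS$ of \eqref{Qs} is still missing from $q_s$. It is located where $\Lambda$ may be very dense, so we do not try to make it vanish there. We give it the same phase as $p_s$ instead. If $r\in\cL_2$ is real, then $p_s\overline{rP_s}=(F_1/Z)\,r|P_s|^2$ is real on $\R^2$, and hence $(p_s,q_s+rP_s)\in\cI$. The function $r_s=T_s\Theta/Z(s)$ is a real element of $\cM$. By Step 2, for each fixed large $s$,
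\begin{equation}\label{distzero}
\dist\big((p_s,q_s+r_sP_s),\cI\big)=0 .
\end{equation}

We compare this pair with $\bQ_s$. As $s\to+\infty$, \eqref{stepbound} and $(*)$ give the following limits in $\cE$:
\begin{align*}
T_s\big(F_jA_j^{(-s)}\big)&=F_j(z-s)\frac{Y(z-s)}{Y(-s)}A_j\ \longrightarrow\ A_j,\\
T_{-s}\big(F_1S^{(s)}\big)&=F_1(z+s)\frac{Y(z+s)}{Y(s)}S\ \longrightarrow\ 0,\\
T_{-s}\big(r_sZS^{(s)}\big)&=\frac{Z(z+s)Y(z+s)}{Z(s)Y(s)}\Theta S\ \longrightarrow\ \Theta S,\\
T_{-s}\big(r_s(P+ZA_1^{(-s)})\big)&=\Big(\frac{T_{-s}P}{Z(s)}+\frac{Z(z+s)Y(z+s)}{Z(s)Y(-s)}T_{-2s}A_1\Big)\Theta\ \longrightarrow\ 0 .
\end{align*}
Moreover $[\eta_sB'-(e_s-1)B]\le2\varepsilon+o(1)$. The cost is invariant under $T_s$ and under multiplication by $e_s$, so
\[
\big[(p_s,q_s+r_sP_s)-\bQ_s\big]\le3\varepsilon+o(1).
\]
Together with \eqref{distzero}, this proves (c), and Proposition~\ref{scheme} applies.
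\end{proof}

We can now prove the theorems. Each positive statement reduces to showing that $D=|V_gf|^2-|V_gh|^2$, if it vanishes on $\Lambda$, satisfies
\begin{equation}\label{goal}
D(x,\omega_k)\to0\quad(k\to\infty)\qquad\text{for every }x\in\R .
\end{equation}
Indeed, every real number is the limit of a subsequence of $(\omega_k)$, and $D$ is continuous. So \eqref{goal} gives $D\equiv0$, and admissibility gives $f=e^{i\alpha}h$. The converse implication is immediate.

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Put $\Delta=\tau^{-\rho}>\Delta_*$. By Lemma~\ref{PW}(a), for large $k$ Proposition~\ref{carlson} applies to a fixed multiple of $D(\cdot,\omega_k)$, with $N=k!$ and $N'=(k+1)!$. Since $(\Delta-\Delta_*)\log(k+1)\to\infty$, we obtain \eqref{goal}.

(ii) Apply Proposition~\ref{halfplane} with $x_n=\tau n^{1/\rho}$.

(iii) Choose the dense sequence so that $|\omega_k|\le k$. If $\Delta>\Delta_*$, the set in (i) with $\tau=\Delta^{-1/\rho}$ has the required growth. If $\Delta=\Delta_*$, use the points $((n/\Delta_k)^{1/\rho},\omega_k)$ for $k!\le n<(k+1)!$, where $\Delta_k=\Delta_*+(\log(k+1))^{-1/2}$. Their counting function is asymptotic to $\Delta_*R^\rho$. Since $(\Delta_k-\Delta_*)\log(k+1)\to\infty$, Proposition~\ref{carlson} again gives \eqref{goal}.

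Conversely, let $\Lambda$ be a set in the half-plane with the stated growth and $\Delta<\Delta_*$. For $\lambda=(x,\omega)\in\Lambda$, put $x_\lambda=x$ if $\omega^2\le|\lambda|$, and $x_\lambda=|\lambda|$ otherwise. Then $x_\lambda/|\lambda|\to1$ as $|\lambda|\to\infty$. So the numbers $x_\lambda$, listed with multiplicity, satisfy the hypotheses of Proposition~\ref{halfplane}.

(iv) Identify $(x,\omega)$ with $x+i\omega$. Since $\rho\le2$, the product $\Pi(z)=z\prod_{\lambda\in\Lambda\setminus\{0\}}(1-z^4/\lambda^4)$ converges, and $\log|\Pi(z)|\le o(|z|^\rho)$. Take any $F$ as in Proposition~\ref{step}, and put $\Phi(z)=\Pi(z)F(tz)F(-tz)$. For small $t>0$,
\[
|\Phi(z)|\le Ce^{b(a+\pi)|y|^\rho-c|x|^\rho}.
\]
Thus $\hat\Phi$ is a nonzero entire function, and $|\hat\Phi(\xi)|\le Ce^{-(a+\pi)|\xi|^m}$ by Lemma~\ref{PW}(b). Define $\hat g(\xi)=e^{\pi\xi^2}\overline{\hat\Phi(\xi)}$. As $m\ge2$, we have $g\in\cW_{a,m}$, and $g$ is admissible by Lemma~\ref{adm}. For $f(t)=e^{-\pi t^2}$, formula \eqref{stft} gives $V_gf(x,\omega)=e^{-\pi\omega^2}\Phi(x+i\omega)$. This vanishes on $\Lambda$, so the samples do not distinguish $f$ from $0$.
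\end{proof}

\begin{proof}[Proof of Theorem~\ref{expo}]
Put $d=a/(2\pi)$ and $x_n=\tau\log n$.

Let $\tau\le a/\pi^2$. By \eqref{stft}, $D(\cdot,\omega)$ is holomorphic in $|y|<d$ and bounded in each smaller strip. Plancherel's theorem gives $\int|D(x+iy,\omega)|\,dx\le C$, uniformly in $|y|<d$ and in $\omega$. In a strip $|y|<d'<d$, divide $D(\cdot,\omega_k)$ by the finite Blaschke product of its sampled zeros, and bound the quotient by the Poisson integral of its modulus. On the middle line the Poisson kernel is at most $1/(4d')$. Letting $d'\to d$, we obtain
\[
|D(x,\omega_k)|\le C\prod_{k!\le n<(k+1)!}\Big|\tanh\frac{\pi(x_n-x)}{4d}\Big| .
\]
For $t\ge0$ we have $\tanh t\le1-e^{-2t}$. So for large $k$ the $n$th factor is at most $1-e^{\pi^2x/a}/n$. The sum of $1/n$ over the $k$th block is at least $\log(k+1)$, and \eqref{goal} follows.

Now let $\tau>a/\pi^2$, and let $\Lambda\subset\{x_n\}\times\R$ be discrete. Choose $d<d_1<d_0<\pi\tau/2$. Then $\sum_n e^{-\pi x_n/(2d_0)}<\infty$, so
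\[
\beta_N(z)=\prod_{n\ge N}\tanh\frac{\pi(x_n-z)}{4d_0}
\]
is holomorphic and bounded by $1$ in $|y|<d_0$. Locally uniformly, $\beta_N\to1$ as $N\to\infty$ and $\beta_1(\cdot-s)\to1$ as $s\to+\infty$.

We use setting (F). Let $M\in\cM$. Estimate kernels by integrating over $y=\pm d_1$, and apply dominated convergence and Lemma~\ref{expand}. This shows that $\beta_NM$ has finite cost, and that for any choice of $Y$ in \eqref{devices}
\begin{equation}\label{blaschke}
[\beta_NM-M]\to0,\qquad[\beta_1T_{-s}M-T_{-s}M]\to0,\qquad[M^{(s)}-T_sM]\to0 .
\end{equation}

Let $\cI$ consist of the pairs $(p,q)$ of finite cost such that $pq=0$ on $\Lambda$ and each of $p,q$ is nonzero at only finitely many points of $\Lambda$. Condition (a) is clear. The pair $(\beta_1M,i\beta_1M)$, with $M(-1,0)\ne0$, gives (b). For (c), use \eqref{devices} with $E=\{\lambda\in\Lambda:p(\lambda)\ne0\}$. The pair
\[
\Big(p+\beta_1T_{-s}A_1,\ \ q+\beta_1T_{-s}A_2+\beta_N\big(\eta_sB+e_sS^{(s)}\big)\Big)
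\]
belongs to $\cI$ for every $N$. By \eqref{blaschke}, its distance to $\bQ_s$ tends to $0$ if $N=N(s)$ is large enough. Proposition~\ref{scheme} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quasi}]
Suppose that \eqref{logint} holds. Let $\mathcal K$ be the set of functions $|\phi_1|^2-|\phi_2|^2$ on $\R$ with $\|\hat\phi_ie^{w(|\cdot|)}\|_2\le1$. Since $e^{-w}\in L^2$, such $\phi_i$ are uniformly bounded and equicontinuous. Together with weak compactness, this makes $\mathcal K$ compact under locally uniform convergence. For $H\in\mathcal K$,
\[
\int_{|\xi|>2r}|\hat H|\le C\Big(\int_r^\infty e^{-2w}\Big)^{1/2}\le Ce^{-w(r)/2}.
\]
By Theorem~\ref{levinson}(a), no nonzero element of $\mathcal K$ vanishes on an interval.

It follows that for each $k$ there is a finite set $X_k\subset[k,k+1]$ such that every $H\in\mathcal K$ vanishing on $X_k$ satisfies $|H|\le1/k$ on $[-k,k]$. Otherwise, increasing finite sets with dense union in $[k,k+1]$ would produce, by compactness, a nonzero element of $\mathcal K$ vanishing on that interval.

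The set $\Lambda=\bigcup_kX_k\times\{\omega_k\}$ is discrete. After rescaling $g$, formula \eqref{stft} shows that $D(\cdot,\omega)\in\mathcal K$ for all $\omega$. So \eqref{goal} holds, and $\Lambda$ is a phase retrieval set.

Now suppose that \eqref{logint} fails, and let $\Lambda\subset\R^2$ be any discrete set. We use setting (T). Let $\cI$ consist of the pairs of compactly supported $p,q\in\cM$ with $pq=0$ on $\Lambda$. Condition (a) is clear. For (b) take $(M,iM)$, where $M(x,\omega)=\gamma(x)\chi(\omega)$, with $\gamma\in\Gamma$ and $\chi\in C_c^\infty$, is a bump that is nonzero at some $(x_0,0)$ and whose support misses $\Lambda$.

For (c), note that no translate of $\gamma$ meets the supports of both $u$ and $v$. Hence $A_1A_2\equiv0$. By Lemma~\ref{expand}, there is a cutoff $\chi\in C_c^\infty(\R)$ in the variable $\omega$ such that $[\chi M-M]<\varepsilon$ for each $M\in\{A_1,A_2,B,S\}$. Take $\eta_s$ from \eqref{devices} with $E=\{\lambda\in\Lambda:p(\lambda)\ne0\}$, and put
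\[
p_s=p+\chi T_{-s}A_1,\qquad q_s=q+\chi\big(T_{-s}A_2+\eta_sB+e_sT_sS\big).
\]
For large $s$, the terms located near $x=-s$, $x=0$ and $x=s$ have disjoint supports. Therefore $p_sq_s=p\,(q+\chi\eta_sB)$, which vanishes on $\Lambda$. So $(p_s,q_s)\in\cI$, and its distance to $\bQ_s$ is at most $5\varepsilon+o(1)$. By Proposition~\ref{scheme}, $\Lambda$ is not a phase retrieval set.
\end{proof}

\begin{remark}\label{product}
The sampled frequencies cannot form a discrete set $\Omega\subset\R$. Let $Q\subset\R$ be compact, nowhere dense and of positive measure. Then $G=\R\setminus(Q-\Omega)$ is open and dense. Put $\hat g=e^{-a|\xi|^m}1_G$ and $\hat f=1_Q$. The window is admissible by Lemma~\ref{adm}, yet \eqref{stft} gives $V_gf=0$ on $\R\times\Omega$.

In particular, \cite[Theorem 1]{GO} needs a further hypothesis. Its proof obtains decay of $g$ in time from \cite[Corollary 1]{GO}, which fails for $\sin z/z$. A nonzero window in $\cW_{a,m}$ that does have this decay in time has an analytic Fourier transform and is admissible. So Theorem~\ref{main} covers every window to which that proof applies.
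\end{remark}

\begin{remark}
Two questions are not settled here. The first is whether the set in Theorem~\ref{main}(i) works when $\tau=\tau_*$. The second is whether sets that extend to both sides of the frequency axis can beat the constant in Theorem~\ref{main}(iii) or, for $1<m<2$, the exponent $\rho$. Theorem~\ref{main}(iv) and Theorem~\ref{quasi} carry no restriction on the position of $\Lambda$.
\end{remark}

\end{document}
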